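# ON THE BEST ASYMPTOTIC LINEAR RATE OF GRADIENT DESCENT OVER SMOOTH OBJECTIVES FOR MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how far the local rate $\rho$ of gradient descent for rank-$r$ matrix completion can be improved by redesigning the objective. We allow any parameterization and objective that are smooth in the parameters and the observed entries. We assume that the minimizers are non-degenerate, vary smoothly with the matrix and stay in a compact set, and that the step size is constant and bounded. If at least one entry is missing, we prove that $1-\rho=O(\kappa^{-2/3})$ for unit-norm matrices with condition number $\kappa$. The exponent rises to $1$ for non-negative objectives that vanish at the solution, and to $2$ if they also make one factor orthonormal up to scale, as Vu and Raich propose. All three exponents are attained when the observations determine the matrix to first order. If $r$ spanning columns are fully observed, changing one term in the Vu–Raich update attains $\kappa^{-2/3}$, which beats balanced factorization. For general sampling patterns, another polynomial objective attains $\kappa^{-2/3}$ near matrices of rank $r-1$.

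## 1. INTRODUCTION

Matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{m\times n}$ given its entries on an index set $\Omega$ [1]. A common approach writes $M=AB^\top$, adds a regularizer that reduces the ambiguity of the factors, and runs gradient descent (GD). Near a solution the error decays like $\rho^k$. The rate $\rho$ approaches one as the condition number $\kappa=\sigma_1(M)/\sigma_r(M)$ grows.

Several works address this rate through the choice of objective. Vu and Raich [2], extending their symmetric analysis [3], make one factor orthonormal up to a data-dependent scale. They choose the scale to speed up convergence and derive the exact rate. The balancing regularizer [4, 5] gives $1-\rho$ of order $1/\kappa$. To our knowledge, this is the best dependence known for constant-step GD without momentum or preconditioning. Scaled GD [6] removes $\kappa$, but it inverts Gram matrices that become singular as $\kappa\to\infty$. The closest work on general parameterizations is qualitative. Levin, Kileel and Boumal [7] show that no smooth parameterization of the bounded-rank matrices preserves stationarity for all costs at rank-deficient points. Rebjock and Boumal [8] study local convergence at such points for particular parameterizations. Neither work bounds the rate over all objectives.

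In this paper, we determine the best exponent of $\kappa$ in three nested families of objectives. We assume that an entry is missing, that the objective is smooth and regular in the sense of Section 2.1, that the solutions stay in a compact set, and that the step size is bounded.

| Family of objectives | Bound on $1-\rho$ | Attained by |
|---|---|---|
| Non-negative, zero at the solution, with an orthonormal factor | $O(\kappa^{-2})$ | the objective of [2] |
| Non-negative, zero at the solution | $O(\kappa^{-1})$ | balancing |
| All | $O(\kappa^{-2/3})$ | two new objectives |

The bounds are proved in Theorem 1. The second row shows that no least-squares design within these assumptions improves on the exponent of balancing. The third row shows that other designs do. Our first construction (Theorem 2) handles every spectrum but needs $r$ fully observed columns. The second (Theorem 3) handles every pattern that determines the matrix to first order, when only the last singular value is small.

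The lower bound follows Demmel's idea of relating conditioning to the distance from ill-posedness by a differential inequality [9]. We obtain that inequality from a Glaeser-type estimate for non-negative functions [10, 11]. The quartic term in our first construction appears as a Bregman kernel in [12], and fully observed columns are used for completion in [13].

**Notation** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $H^\dagger$ for the pseudo-inverse. The operator $\mathcal P_\Omega$ projects onto the space $\mathbb R^\Omega$ of matrices supported on $\Omega$. The compact SVD of $M$ is $U\Sigma V^\top=\sum_i\sigma_iu_iv_i^\top$, and $P_U=UU^\top$. The tangent space of the fixed-rank manifold at $M$ is $T_M$. The projection onto its complement is $\mathcal P_T^\perp(E)=P_U^\perp EP_V^\perp$. Subscripts on functions denote partial derivatives, and $a\asymp b$ means that $a/b$ lies between two positive constants.

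## 2. PROBLEM FORMULATION

Let $2\le r<\min(m,n)$, and write $y=\mathcal P_\Omega(M)$ for the data. The observations determine $M$ to first order when

$$\gamma(M)=\min\{\|\mathcal P_\Omega(E)\|^2:E\in T_M,\ \|E\|=1\}$$

is positive. This number depends only on the column and row spaces of $M$.

Fix an open set $\mathcal G$ of pairs of $r$-dimensional subspaces and an open set $\mathcal Y\subseteq\mathbb R^\Omega$. The associated *class* $\mathcal U$ consists of the rank-$r$ matrices whose column and row spaces lie in $\mathcal G$ and whose data lie in $\mathcal Y$. For example, $\mathcal G$ may impose incoherence and $\gamma>0$.

### 2.1. Gradient Descent on a General Objective

A *formulation* consists of a smooth objective $F:\mathbb R^N\times\mathcal Y\to\mathbb R$ and a smooth output map $\Phi:\mathbb R^N\times\mathcal Y\to\mathbb R^{m\times n}$. The number of parameters $N$ is arbitrary. GD iterates

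$$\theta_{k+1}=\theta_k-\eta\nabla_\theta F(\theta_k,y).$$

Let $\mathcal S\subseteq\mathbb R^N\times\mathcal U$ be the set of intended solutions $(\theta,M)$, and let $\mathcal S_M$ be its fiber over $M$. We call the formulation *regular* if the following conditions hold.

- **(A1) Exactness.** There is $\epsilon>0$ such that every solution $\theta$ minimizes $F(\cdot,y)$ over the ball of radius $\epsilon$ about $\theta$ and satisfies $\Phi(\theta,y)=M$.
- **(A2) Smooth dependence.** The set $\mathcal S$ is a closed embedded submanifold of $\mathbb R^N\times\mathcal U$, and its projection onto $\mathcal U$ is a submersion.
- **(A3) Non-degeneracy.** At every solution, $H=F_{\theta\theta}(\theta,y)$ is non-zero and its kernel is the tangent space of $\mathcal S_M$.

Global minimizers meet the minimality requirement in (A1). Condition (A3) is the usual Morse–Bott condition. With (A2), it implies that $H$ has a constant rank $d$ on $\mathcal S$. Let $\mu$ be its smallest positive eigenvalue. The asymptotic linear rate is

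$$\rho=\max\{|1-\eta\lambda|:\lambda>0\text{ is an eigenvalue of }H\}\ \ge\ 1-\eta\mu.\tag{1}$$

Indeed, a start at distance $s$ along an eigenvector for $\lambda$ is at distance $|1-\eta\lambda|^ks+O(s^2)$ from $\mathcal S_M$ after any fixed number $k$ of steps. No smaller rate can therefore hold throughout a neighborhood.

We call a formulation *zero-residual* if $F\ge0$ on its domain and $F=0$ at the solutions. This includes any squared fitting error plus non-negative penalties that vanish at the solutions.

### 2.2. Three Objectives

Take $\theta=(A,B)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ and $\Phi=AB^\top$. The objective of [2] is

$$\tfrac12\|\mathcal P_\Omega(AB^\top)-y\|^2+\tfrac14\|A^\top A-cI\|^2,\qquad c=\sqrt{\tfrac{mn}{r|\Omega|}}\,\|y\|.\tag{2}$$

It is smooth for $y\ne0$. The analysis in [2] linearizes the recursion for $GG^\top$, where $G$ stacks $A$ and $B$. The differential of $G\mapsto GG^\top$ annihilates exactly the rotations of the factors. Hence the rate in [2] is (1), and the non-singularity hypothesis there is (A3).

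The balanced objective is

$$\tfrac12\|\mathcal P_\Omega(AB^\top)-y\|^2+\tfrac18\|A^\top A-B^\top B\|^2.\tag{3}$$

Suppose now that a set $J$ of $r$ columns is fully observed, and denote the submatrix they form by $M_J$. For weights $p,\omega>0$ and a subset $\Omega'\subseteq\Omega$, we propose

$$\tfrac1{2p}\|\mathcal P_{\Omega'}(AB^\top-M)\|^2+\tfrac14\|A^\top A\|^2-\omega\langle A,M_J\rangle.\tag{4}$$

GD on (4) is given in Algorithm 1. For $p=1$ and $\Omega'=\Omega$, it differs from the algorithm of [2] only in that $\omega M_J$ replaces $cA_k$.

> **Algorithm 1** Gradient Descent with a Cube-Root Factor
>
> **Input:** $A_0,\ B_0,\ \mathcal P_{\Omega'}(M),\ M_J,\ p,\ \omega,\ \eta$
>
> **for** $k=0,1,2,\ldots$ **do**
>
> $\quad P_k=p^{-1}\mathcal P_{\Omega'}(A_kB_k^\top-M)$
>
> $\quad A_{k+1}=A_k-\eta\,(P_kB_k+A_kA_k^\top A_k-\omega M_J)$
>
> $\quad B_{k+1}=B_k-\eta\,P_k^\top A_k$

## 3. CONVERGENCE ANALYSIS

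We follow a solution while the last singular value of $M$ shrinks to zero. We show that $\mu$ cannot change quickly along this path, and that it cannot stay away from zero. Together, these facts bound its initial value.

Fix a regular formulation and a compact set $\mathcal K\subset\mathbb R^N\times\mathcal Y$, and write $z=(\theta,y)$. Choose $\delta\in(0,\epsilon]$ so that the closed $2\delta$-neighborhood of $\mathcal K$ lies in the domain. Let $\beta$ bound the operator norms of the second, third and fourth derivatives of $F$ there. Let $\mathcal K'$ be the closed $\delta$-neighborhood of $\mathcal K$. In Sections 3.1–3.3, the constants $C$ and $C_1$ depend only on $\beta$ and $\delta$.

### 3.1. Lifting a Path of Matrices

Let $(\theta,M)\in\mathcal S$ and $E\in T_M$. By (A2) and (A3), there is a unique $\dot\theta\perp\ker H$ such that $(\dot\theta,E)$ is tangent to $\mathcal S$. Differentiating the identities $\nabla_\theta F=0$ and $\Phi=M$ gives

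$$\dot\theta=-H^\dagger F_{\theta y}\mathcal P_\Omega(E),\qquad E=(\Phi_y-\Phi_\theta H^\dagger F_{\theta y})\,\mathcal P_\Omega(E).\tag{5}$$

The matrix $H^\dagger$ is smooth on $\mathcal S$ because the rank is constant. The first equation therefore lifts any smooth path in $\mathcal U$ to a path in $\mathcal S$ through a given solution. Since $\mathcal S$ is closed, the lift can be continued as long as $\theta$ remains bounded.

Suppose $z\in\mathcal K'$ and $\|E\|\le1$. Since $\mu\le\beta$, we have

$$\|H\dot\theta\|\le\beta,\qquad\|\dot\theta\|\le\beta/\mu,\qquad\|\dot z\|\le2\beta/\mu.\tag{6}$$

In the zero-residual case, $z$ minimizes $F$ jointly in both arguments. The full gradient then vanishes along the lift, so $F''\dot z=0$. Thus $F''$ takes the same value on $(\dot\theta,0)$ and $(0,\dot y)$, which gives $\mu\|\dot\theta\|^2\le\beta$. Consequently,

$$\|\dot z\|\le2\sqrt{\beta/\mu}\qquad\text{(zero-residual case).}\tag{7}$$

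### 3.2. Variation of the Smallest Eigenvalue

At a minimizer, a small second derivative forces a small third derivative. Let $f$ attain its minimum over a ball of radius $\delta$ at the center, and suppose its second and fourth derivatives are bounded by $\beta$. We claim that, for unit vectors $v,w$ and $h>0$, the derivatives at the center satisfy

$$f''[v,v]\le h,\quad f''[w,w]\le h\quad\Longrightarrow\quad|f'''[v,w,w]|\le C\sqrt h.\tag{8}$$

We may assume $h\le\beta$. Suppose $\|x\|\le1$ and $f''[x,x]\le h$. Taylor's formula at $\pm sx$, for $0<s\le\delta$, gives

$$|f'''[x,x,x]|\le 3h/s+\beta s/4.$$

The choice $s=\delta\sqrt{h/\beta}$ bounds the right side by $C\sqrt h$. Since $f''$ is positive semidefinite, this applies to $x=v$ and $x=(v\pm w)/2$. The identity

$$6f'''[v,w,w]=f'''[(v+w)^{3}]+f'''[(v-w)^{3}]-2f'''[v^{3}],$$

where $x^3$ stands for $(x,x,x)$, now proves (8).

Consider a lift in $\mathcal K'$ with $\|\dot M\|\le1$. The eigenvalue $\mu$ is locally Lipschitz along it. By first-order perturbation theory for symmetric matrices, at almost every time there is a unit eigenvector $w$ for $\mu$ such that

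$$\dot\mu=w^\top\dot Hw=F_{\theta\theta\theta}[\dot\theta,w,w]+F_{y\theta\theta}[\dot y,w,w].$$

If $\dot\theta\neq0$, apply (8) to $F(\cdot,y)$ with $v=\dot\theta/\|\dot\theta\|$ and $h=\beta/\|\dot\theta\|$. Both hypotheses follow from (6). Whether or not $\dot\theta$ vanishes, we obtain

$$|\dot\mu|\le C\|\dot\theta\|^{1/2}+\beta\le C\mu^{-1/2}.$$

In the zero-residual case, apply (8) to $F$ in both arguments, with directions $\dot z/\|\dot z\|$ and $(w,0)$ and with $h=\mu$. By (7),

$$|\dot\mu|\le C\|\dot z\|\sqrt\mu\le C.$$

Set $\alpha=2/3$ in general and $\alpha=1$ in the zero-residual case. We have shown that, almost everywhere along the lift,

$$\Big|\frac{d}{ds}\,\mu^{1/\alpha}\Big|\le C_1.\tag{9}$$

### 3.3. The Effect of a Missing Entry

Assume that $\Omega$ omits an entry. Take a solution with $z\in\mathcal K$, and write $\sigma=\sigma_r(M)$ and

$$M_s=M_0+s\,u_rv_r^\top,\qquad M_0=\textstyle\sum_{i<r}\sigma_iu_iv_i^\top.$$

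We show that, when $\sigma$ is below a threshold depending only on $\beta$ and $\delta$,

$$\mu^{1/\alpha}\le2C_1\sigma.\tag{10}$$

Suppose otherwise. For $\sigma<\delta$, the matrices $M_s$ with $0<s\le\sigma$ lie in $\mathcal U$. Lift this path downward from $s=\sigma$. While the lift remains in $\mathcal K'$, (9) gives $\mu^{1/\alpha}\ge C_1\sigma$. By (6) or (7), the distance traveled by $z$ is at most $C\sigma^{1/3}$ or $C\sigma^{1/2}$, respectively. For small $\sigma$, this is less than $\delta$.

The lift therefore exists on all of $(0,\sigma]$ and has bounded speed. It converges as $s\to0$ to a point $z_0\in\mathcal K'$. The matrix $H_0=F_{\theta\theta}(z_0)$ has rank exactly $d$, since $\mu$ stays away from zero. Choose a ball $\mathcal B$ about $z_0$, with closure in the domain, on which the $d$-th largest eigenvalue of $F_{\theta\theta}$ stays away from zero. By (5), lifts of unit-speed paths have bounded speed in $\mathcal B$.

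Now take any $(u,v)$ in a sufficiently small ball about $(u_r,v_r)$. Interpolating linearly between these pairs gives a path of length $O(s)$ from $M_s$ to $M_0+s\,uv^\top$. Since $\mathcal G$ and $\mathcal Y$ are open, it lies in $\mathcal U$ for small $s$. Lift it from the solution already found over $M_s$. For small $s$, the lift stays in $\mathcal B$, and its endpoint tends to $z_0$ as $s\to0$.

At this endpoint, $E=uv^\top$ is a tangent direction, so the second equation in (5) applies. The Hessians converge to $H_0$ and have the same rank, so their pseudo-inverses also converge. In the limit,

$$uv^\top=\Lambda\,\mathcal P_\Omega(uv^\top),\qquad\Lambda=\Phi_y(z_0)-\Phi_\theta(z_0)H_0^\dagger F_{\theta y}(z_0).$$

The linear map $\Lambda$ does not depend on $(u,v)$. As $(u,v)$ ranges over an open set, the matrices $uv^\top$ span $\mathbb R^{m\times n}$. Hence $\mathcal P_\Omega$ is injective on $\mathbb R^{m\times n}$. This contradicts the missing entry and proves (10).

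Above the threshold we use $\mu\le\beta$. Thus $\mu\le C\sigma_r^\alpha$ at every solution in $\mathcal K$.

### 3.4. The Effect of an Orthonormal Factor

We say that a formulation *carries the column space* if there is a smooth map $\Pi$ on its domain with $\Pi(\theta,y)=P_U$ at every solution. For (2), we can take $\Pi=AA^\top/c$.

Suppose such a formulation is zero-residual. Choose a unit vector $x$ orthogonal to the columns of $U$, and lift the path $M+s\,xv_r^\top$. At $s=0$, the column projection has derivative $(xu_r^\top+u_rx^\top)/\sigma_r$. By (7),

$$\sqrt2/\sigma_r\le\|\Pi'(z)\|_2\,\|\dot z\|\le2\|\Pi'(z)\|_2\sqrt{\beta/\mu}.$$

Therefore $\mu\le2\beta\|\Pi'(z)\|_2^2\,\sigma_r^2$.

### 3.5. Main Result

The preceding steps prove the following theorem.

**Theorem 1.** *Suppose that $\Omega$ omits at least one entry. For every regular formulation and every compact set $\mathcal K\subset\mathbb R^N\times\mathcal Y$, there is a constant $C$ such that every solution with $(\theta,y)\in\mathcal K$ satisfies*

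$$\mu\le C\sigma_r(M)^\alpha,$$

*where*

1. *$\alpha=2/3$ in general;*
2. *$\alpha=1$ if the formulation is zero-residual;*
3. *$\alpha=2$ if it is zero-residual and carries the column space.*

*In particular, $\rho\ge1-C\eta\kappa^{-\alpha}$ when $\sigma_1(M)=1$. In the first two cases, $C$ depends only on $\beta$ and $\delta$.*

For the usual two-factor objectives, the step size is bounded automatically. Suppose the objective is the fitting term of (2) plus a regularizer whose Hessian is positive semidefinite at the solution. Testing the direction $(A,0)$ gives $\|H\|_2\ge\|y\|^2/\|A\|^2$. Hence $\rho<1$ requires $\eta<2\|A\|^2/\|y\|^2$.

## 4. MATCHING CONSTRUCTIONS

In this section, we show that each exponent in Theorem 1 is attained. In Sections 4.1–4.3 the solutions are bounded, so a fixed small step size gives $\rho=1-\eta\mu$. We write $Q$ for the quadratic form of $H$ in the direction under consideration. For a direction $\Delta=(\Delta_A,\Delta_B)$, we set $E=\Delta_AB^\top+A\Delta_B^\top$.

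### 4.1. The Exponents 2 and 1

The two curvature estimates here are standard calculations, included for completeness. Let $\sigma_1=1$, and let $\gamma=\gamma(M)$ be bounded away from zero.

For (2) and (3), take as solutions the factorizations of $M$ at which the penalty vanishes. They form one orbit under rotation of the factors, and this orbit varies smoothly with $M$. Thus (A1) and (A2) hold. The tangent directions of the orbit are $(A\Gamma,B\Gamma)$ with $\Gamma$ skew-symmetric.

For (2),

$$Q=\|\mathcal P_\Omega(E)\|^2+\tfrac12\|A^\top\Delta_A+\Delta_A^\top A\|^2.$$

Start with $\Delta$ normal to the orbit, and add a tangent direction to make $A^\top\Delta_A$ symmetric. This preserves $Q$ and cannot decrease $\|\Delta\|$. Then $\|A^\top\Delta_A\|^2\le Q/2$ and $\|E\|^2\le Q/\gamma$. We also have

$$P_U^\perp\Delta_AB^\top=P_U^\perp E,\qquad c\Delta_B^\top=A^\top E-A^\top\Delta_AB^\top.$$

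Since $\sigma_r(B)=\sigma_r/\sqrt c$, it follows that $\|\Delta\|^2\le CQ/\sigma_r^2$. This proves (A3), by an argument valid for every rank and every fixed $c>0$. With Theorem 1, it gives $\mu\asymp\kappa^{-2}$.

Tuning $c$ cannot change this exponent. At $A=\sqrt c\,U$, let $\Delta_B=0$ and let $\Delta_A$ have a single non-zero column, in position $i$, equal to a unit vector orthogonal to $U$. This direction is normal to the orbit and has $\gamma\sigma_i^2/c\le Q\le\sigma_i^2/c$. Comparing $i=1$ with $i=r$ gives $1-\rho\le2/(\gamma\kappa^2)$ for every $c$ and $\eta$.

For (3), put $P=A^\top\Delta_A$ and $R=B^\top\Delta_B$, with symmetric parts $P_s$ and $R_s$. If $\Delta$ is normal to the orbit, then $P+R$ is symmetric, so $\operatorname{tr}(PR)\ge\langle P_s,R_s\rangle$. Consequently,

$$\begin{aligned}Q/\gamma&\ge\|E\|^2+\|P_s-R_s\|^2\\&=\|\Delta_AB^\top\|^2+\|A\Delta_B^\top\|^2+2\operatorname{tr}(PR)+\|P_s-R_s\|^2\ \ge\ \sigma_r\|\Delta\|^2.\end{aligned}$$

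This proves (A3) and $\mu\asymp\kappa^{-1}$.

### 4.2. The Exponent 2/3 with Observed Columns

Consider (4), and let $V_J$ consist of the rows of $V$ indexed by $J$. Assume that $\sigma_1=1$ and that, for some $\nu\ge1$,

$$\begin{gathered}\nu^{-1}\|E\|^2\le p^{-1}\|\mathcal P_{\Omega'}(E)\|^2\le\nu\|E\|^2\quad\text{for all }E\in T_M,\\ \nu^{-1}\le\sigma_r(\omega V_J)\le\sigma_1(\omega V_J)\le\nu.\end{gathered}\tag{11}$$

Neither condition involves the singular values of $M$. The first is the standard near-isometry on the tangent space [1].

The function $\psi(A)=\frac14\|A^\top A\|^2$ has gradient $AA^\top A$ and Hessian

$$\psi''[\Delta_A,\Delta_A]=\tfrac12\|A^\top\Delta_A+\Delta_A^\top A\|^2+\|\Delta_AA^\top\|^2.$$

It is convex, so the last two terms of (4) are minimized exactly when $AA^\top A=\omega M_J$. The unique such $A$ is obtained by taking the cube roots of the singular values of $\omega M_J$. Its column space is that of $M$, and

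$$\sigma_r(A)\ge(\nu\kappa)^{-1/3},\qquad\|A\|_2\le\nu^{1/3}.$$

For this $A$, the matrix $AB^\top-M$ lies in $T_M$. By (11), the fitting term vanishes exactly when $AB^\top=M$. Thus (4) has a unique global minimizer, which depends smoothly on $M$.

Put $Z=(\omega V_J)^{-\top}V^\top$. Then $M=\omega M_JZ$ and $\|Z\|_2\le\nu$, and hence $B^\top=A^\top AZ$. At the minimizer,

$$Q\ge\nu^{-1}\|E\|^2+\|\Delta_AA^\top\|^2.$$

The form of $B$ lets the second term control the coupling between the factors:

$$A\Delta_B^\top=E-(\Delta_AA^\top)AZ.$$

By the Cauchy–Schwarz inequality, $\|A\Delta_B^\top\|^2\le(\nu+\nu^{8/3})Q$. Therefore

$$\sigma_r(A)^2\|\Delta\|^2\le\|\Delta_AA^\top\|^2+\|A\Delta_B^\top\|^2\le3\nu^{8/3}Q,$$

and $\mu\ge\kappa^{-2/3}/(3\nu^{10/3})$. Since $\|B\|_2\le\nu^{5/3}$, we also have

$$\|H\|_2\le\nu(\|A\|_2^2+\|B\|_2^2)+3\|A\|_2^2\le5\nu^{13/3}.$$

The same argument shows that (4) is regular on the class where $V_J$ is invertible and $\mathcal P_{\Omega'}$ is injective on $T_M$. We have proved the following.

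**Theorem 2.** *Suppose that the $r$ columns in $J$ are fully observed, $\sigma_1(M)=1$, and (11) holds. Then (4) has a unique global minimizer, and it satisfies $AB^\top=M$. Algorithm 1 with $\eta=1/(5\nu^{13/3})$ converges to it locally at an asymptotic linear rate*

$$\rho\le1-\frac{1}{15\,\nu^{8}\,\kappa^{2/3}}.$$

The optimal value of (4) is $-\frac34\sum_i\sigma_i(\omega M_J)^{4/3}$, which is not smooth where the rank drops. Subtracting it does not give a smooth zero-residual objective, so the second case of Theorem 1 does not apply.

### 4.3. The Exponent 2/3 for General Patterns

Let $\Omega$ be any pattern for which some rank-$r$ matrix $M_*$ has $\gamma(M_*)>0$. Let $M_0$ have rank $r-1$, with column and row spaces contained in those of $M_*$. Constants in this subsection may depend on $\Omega$, $M_*$ and $M_0$.

**The objective.** The parameters are $W=(A,B)$, now with $r-1$ columns in each factor, and a matrix $X\in\mathbb R^{m\times n}$. Define

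$$L=AB^\top,\quad e=y-\mathcal P_\Omega(L),\quad x=\mathcal P_\Omega(X),\quad t=\|x\|,\quad q=(xB,\ x^\top A),$$

$$g(W,y)=\tfrac12\|e\|^2+\tfrac14\|A^\top A-I\|^2,\qquad\Phi=L+t^2X.$$

Let $\mathcal D(\cdot)$ be the vector of all minors of order $r+1$. Since $L$ has rank at most $r-1$, the polynomial $s\mapsto\mathcal D(L+sX)$ is divisible by $s^2$. Hence $h=\mathcal D(\Phi)/t^4$ is a polynomial in $(W,X)$. For a weight $\tau$ chosen below, consider the polynomial

$$F=\tau g+\tfrac12\|q\|^2+\tfrac14t^4-\langle x,e\rangle+\tfrac12\|h\|^2.\tag{12}$$

Here $L$ fits the dominant part of $M$, the quartic term takes a cube root of the residual, and $h$ enforces the rank.

**The dominant part.** Put $y_0=\mathcal P_\Omega(M_0)$. Since $T_{M_0}\subset T_{M_*}$, Section 4.1 shows that the orbit $\{AB^\top=M_0,\ A^\top A=I\}$ is a non-degenerate set of minimizers of $g(\cdot,y_0)$.

Apply the implicit function theorem modulo rotations. For $y$ near $y_0$, there is a unique nearby critical orbit $\mathcal O_y$, and it depends smoothly on $y$. Denote the values of $g$, $L$ and $e$ on it by $g^*$, $L^*$ and $e^*$. There are $c_0,\epsilon_0>0$, independent of $y$, such that

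$$g(W,y)\ge g^*+c_0\operatorname{dist}(W,\mathcal O_y)^2\quad\text{if }\operatorname{dist}(W,\mathcal O_y)\le\epsilon_0.\tag{13}$$

Set $\tau=2/c_0$. On $\mathcal O_y$, stationarity reads $e^\top A=0$ and $eB=A(A^\top A-I)$. Multiplying the second equation by $A^\top$ gives $A^\top A=I$, because $A$ has full column rank. Thus

$$e^{*\top}A=0,\qquad e^*B=0.\tag{14}$$

**The residual.** Let $\mathcal G$ and $\mathcal Y$ be small neighborhoods of the subspaces of $M_*$ and of $y_0$. Then $\gamma$ is bounded below on $\mathcal U$, so every matrix $\Xi$ satisfies

$$\|\Xi\|\le C\big(\|\mathcal P_\Omega(\Xi)\|+\|\mathcal P_T^\perp(\Xi)\|\big).\tag{15}$$

As the neighborhoods shrink, all matrices in $\mathcal U$ approach $M_0$. Indeed, they are bounded by (15), and any limit lies in $T_{M_*}$ and has data $y_0$.

For $M\in\mathcal U$, let $M'$ be its best rank-$(r-1)$ approximation. By uniqueness of the critical orbit, the smooth map $y\mapsto L^*$ sends $\mathcal P_\Omega(M')$ to $M'$. Hence $\|L^*-M'\|\le C\sigma_r$. As $L^*$ has rank $r-1$, this gives

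$$\sigma_r\le\|M-L^*\|\le C\sigma_r.$$

Both $L^*$ and $M'$ lie on the rank-$(r-1)$ manifold near $M_0$. Their difference is therefore within $C\sigma_r^2$ of $T_{M'}\subset T_M$. Since $M-M'\in T_M$, we get $\|\mathcal P_T^\perp(M-L^*)\|\le C\sigma_r^2$. For small enough neighborhoods, (15) now yields $\|e^*\|\asymp\sigma_r$.

**The solutions.** Define

$$\mathcal S_M=\mathcal O_y\times\big\{(M-L^*)/\|e^*\|^{2/3}\big\}.$$

These compact orbits vary smoothly with $M$, so (A2) holds. By (14) and the preceding estimates, every solution satisfies

$$\Phi=M,\quad q=0,\quad h=0,\quad t^2x=e^*,\quad t\asymp\sigma_r^{1/3},\quad\|X\|\le Ct.\tag{16}$$

We may assume $t\le1/2$ at all solutions.

**Minimality.** Take any $(W,X)$ with $\operatorname{dist}(W,\mathcal O_y)\le\epsilon_0$ and $t\le1$. Let $\Delta$ be $W$ minus a nearest point of $\mathcal O_y$. Expanding $L-L^*=\Delta_AB^\top+A\Delta_B^\top-\Delta_A\Delta_B^\top$ gives

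$$-\langle x,e\rangle=-\langle x,e^*\rangle+\langle q,\Delta\rangle-\langle x,\Delta_A\Delta_B^\top\rangle.$$

We have $\frac12\|q\|^2+\langle q,\Delta\rangle\ge-\frac12\|\Delta\|^2$ and $|\langle x,\Delta_A\Delta_B^\top\rangle|\le\frac12\|\Delta\|^2$. With (13), these imply

$$F\ge\tau g^*+\operatorname{dist}(W,\mathcal O_y)^2+\big(\tfrac14t^4-\langle x,e^*\rangle\big)+\tfrac12\|h\|^2.\tag{17}$$

Equality holds on $\mathcal S_M$, where by (16) every term on the right is at its minimum. This proves (A1).

**Curvature.** Consider a direction $(\Delta,\Xi)$ at a solution, with $\Delta$ normal to $\mathcal O_y$. Comparing second derivatives in (17) gives

$$Q\ge2\|\Delta\|^2+t^2\|\mathcal P_\Omega(\Xi)\|^2+\|h_W\Delta+h_X\Xi\|^2.\tag{18}$$

Since $h_W$ is bounded on the solutions, $\|h_X\Xi\|\le C\sqrt Q$.

For every matrix $Y$,

$$\|\mathcal D'(M)Y\|=\sigma_1\cdots\sigma_r\,\|\mathcal P_T^\perp(Y)\|.$$

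This is immediate for diagonal $M$. The general case follows because orthogonal changes of basis act isometrically on the vector of minors. As $h=0$ at the solution,

$$t^4h_X\Xi=\mathcal D'(M)\big(t^2\Xi+2\langle x,\Xi\rangle X\big).$$

Here $\sigma_1\cdots\sigma_r\asymp t^3$, and $\|\langle x,\Xi\rangle X\|\le Ct^2\|\mathcal P_\Omega(\Xi)\|$ by (16). Therefore

$$t\|\mathcal P_T^\perp(\Xi)\|\le C\|h_X\Xi\|+Ct\|\mathcal P_\Omega(\Xi)\|\le C\sqrt Q.$$

With (15) and (18), this gives $t^2(\|\Delta\|^2+\|\Xi\|^2)\le CQ$. This proves (A3) and $\mu\ge\sigma_r^{2/3}/C$, and so establishes the following.

**Theorem 3.** *Let $M_*$ have rank $r$ and $\gamma(M_*)>0$. Let $M_0$ have rank $r-1$, with column and row spaces contained in those of $M_*$. There are a weight $\tau$ and neighborhoods $\mathcal G$ of the subspaces of $M_*$ and $\mathcal Y$ of $\mathcal P_\Omega(M_0)$ on which (12) is a regular formulation with bounded solutions. For a fixed step size and a constant $C$, every $M$ in the associated class satisfies*

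$$\rho\le1-\kappa^{-2/3}/C.$$

This class contains matrices with arbitrarily large $\kappa$. Hence the exponent $2/3$ in Theorem 1 cannot be increased for any such pattern.

### 4.4. The Role of the Assumptions

Three examples with $\sigma_1=1$ and $\gamma>0$ show that the main restrictions are needed.

*A missing entry.* If all entries are observed, GD on $\frac12\|X-y\|^2$ converges in one step.

*Bounded solutions.* Consider $\frac12\|\mathcal P_\Omega(ADB^\top)-y\|^2$ at $(A,D,B)=(U\Sigma,\Sigma^{-1},V\Sigma)$. The differential of the product is $\Delta_AV^\top+U\Delta_B^\top+U\Sigma\Delta_D\Sigma V^\top$. Its non-zero squared singular values are $1$ and $2+\sigma_i^2\sigma_j^2$. The positive eigenvalues of $H$ therefore lie in $[\gamma,3]$ for every $\kappa$, but $\|D\|_2=\kappa$.

*Bounded step size.* Suppose an invertible $r\times r$ block $M_{IJ}$ is observed, and consider

$$\tfrac12\det(M_{IJ})^2\|\mathcal P_\Omega(X)-y\|^2+\tfrac12\|\mathcal D(X)\|^2.$$

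Its Hessian at $M$ is $(\sigma_1\cdots\sigma_r)^2$ times a positive definite operator that depends only on the singular subspaces. A step size proportional to $(\sigma_1\cdots\sigma_r)^{-2}$ then gives a rate independent of $\kappa$.

## 5. CONCLUSION

We determined how much the design of the objective can improve the local rate of GD for matrix completion, among regular smooth formulations with bounded solutions and step size. The optimal exponent of $\kappa$ is $2$ for zero-residual objectives with an orthonormal factor, $1$ for all zero-residual objectives, and $2/3$ in general. These results concern the asymptotic rate of the parameter error and do not address global convergence. We attained $2/3$ for all spectra when $r$ spanning columns are observed, and for general patterns when one singular value is small. It remains open whether a single objective attains it for a general pattern and all spectra.
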